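\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{Open Online TSP with $k$ Servers Beats $1+\sqrt2$\\ by $2^{-\Theta(k)}$ Deterministically\\ and by a Constant with Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{open online traveling salesman problem}, $k$ unit-speed servers start at a common origin in a geodesic metric space. They must visit requests that are revealed over time, finishing as early as possible. The best known competitive ratio on general metrics has been $1+\sqrt2$, for one server as well as for many. We show that this ratio can be beaten for every $k$, and we find the order of the possible improvement. The optimal deterministic ratio is $1+\sqrt2-2^{-\Theta(k)}$. Against an oblivious adversary, a randomized algorithm achieves $1+\sqrt2-\eps$ for a very small constant $\eps>0$ independent of $k$, and for $k\ge2$ none achieves less than $7/3$. Our algorithms compute optimal offline solutions, and we place no limit on their running time.
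\end{abstract}

\section{Introduction}
In the online traveling salesman problem, $k$ servers begin at the origin of a metric space and move at speed at most one. Requests appear at points of the space as time passes, and nothing is known about a request before it appears. A request is served when some server visits it. In the \emph{closed} problem the servers must end at the origin. In the \emph{open} (or nomadic) problem they may end anywhere, and the cost is the time at which the last request is served.

The single-server problem was introduced by Ausiello et al.~\cite{ausiello01}. For the closed problem on general metrics, the best deterministic competitive ratio is $2$, with one server~\cite{ausiello01} or several~\cite{jaillet08}. The open problem is less well understood. Lipmann~\cite{lipmann03} gave a $(1+\sqrt2)$-competitive algorithm for one server, and Bonifaci and Stougie~\cite{bonifaci09} obtained this ratio for every $k$, along with a lower bound of $2$. For one server on the line the optimal deterministic ratio is about $2.04$~\cite{bjelde20}. A recent account~\cite{baligacs26} still lists $2.04$ and $1+\sqrt2$ as the best single-server bounds for general metrics.

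The same number arises in online freeze-tag, where every served request becomes a new server. Building on a construction of Hammar, Nilsson, and Persson~\cite{hammar06}, Brunner and Wellman~\cite{brunner19} proved that $1+\sqrt2$ is the optimal deterministic ratio for that problem. Their algorithm sends every robot home at each release, and copies an optimal schedule after a delay of $\sqrt2$ times its length. This works just as well for the traveling salesman problem, which raises the question of whether it is optimal there too.

In this paper we show that it is not optimal for any $k$, and we determine how the possible gain depends on $k$. We assume throughout that the space is geodesic, that the servers share an origin, and that computation is free. A deterministic algorithm can gain an amount exponentially small in $k$, and no more. A randomized algorithm, facing an oblivious adversary, can gain a constant that does not depend on $k$. So randomization strictly helps for all large $k$. The constant is far too small to be of practical use, and we do not find the exact ratio for any particular $k$.

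The lower bounds adapt the arguments of~\cite{hammar06,brunner19}, in which nearly all robots must guard the origin and can only take turns leaving it. Our main contribution is the algorithms, which show that taking turns is also a good strategy.

\section{Setup and Results}
We work in a metric space $(M,d)$ which is \emph{geodesic}, meaning that any two points $x,y$ are joined by a path of length $d(x,y)$. The algorithm knows the space. All $k$ servers start at the origin $o$ at time $0$. We call $|x|=d(o,x)$ the \emph{height} of $x$, and a server \emph{goes home} by moving to $o$ along a shortest path at full speed. We write
\[R=1+\sqrt2,\qquad \kappa=\sqrt2-\tfrac75=0.0142\ldots,\qquad x^+=\max(x,0),\qquad x^-=\max(-x,0).\]

An instance is a finite set of requests, each with a location and a release time. Requests with the same release time form one \emph{release}. We ignore requests at $o$ at time $0$. An offline solution of cost $T$ consists of \emph{routes} $\gamma_1,\ldots,\gamma_k:[0,T]\to M$, which start at $o$ and have speed at most one. Every request is \emph{assigned} to one route, which visits it no earlier than its release time. The least possible cost is $OPT$. An online algorithm is \emph{$\rho$-competitive} if its cost is at most $\rho\cdot OPT$ on every instance. For a randomized algorithm we fix the instance in advance and take the expected cost.

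The \emph{current optimum} is the optimal cost for all requests released so far, including those already served. It never decreases, and it is at least the latest release time. For each set of requests we fix one optimal solution, in which every route stops at its last assigned request, or stays at $o$ if it has none.

A server \emph{follows $\gamma$ with delay $D$} if it is at $\gamma(x)$ at time $D+x$ for all $x\in[0,T]$, and then goes home. For such a server,
\begin{equation}\label{tent}
\text{the height at a time $t\ge D$ is at most $\min(t-D,\,T)$, and it is home by time $D+2T$.}
\end{equation}

\begin{theorem}\label{main}
There is a constant $\eps>0$ such that the following hold for open online TSP with $k$ servers and a common origin.
\begin{enumerate}
\item For every $k\ge1$ and every geodesic space, there is a deterministic algorithm that is $(1+\sqrt2-\frac17\,11^{-k})$-competitive, and a randomized algorithm that is $(1+\sqrt2-\eps)$-competitive against an oblivious adversary.
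\item For every $k\ge2$ there is a tree on which no deterministic algorithm has competitive ratio below $1+\sqrt2-\frac14\,2^{-k/2}$, and no randomized algorithm has competitive ratio below $7/3$.
\end{enumerate}
\end{theorem}

Section~\ref{det} gives the deterministic algorithm. The randomized algorithm is a mixture of two others. The one in Section~\ref{hurry} gains a constant unless the last releases are timed in a very particular way, and the one in Section~\ref{rotate} gains a constant when they are. Section~\ref{first} describes the tree and proves the randomized lower bound. Section~\ref{lower} proves the deterministic lower bound on the same tree.

\section{Deterministic Algorithm}\label{det}
Suppose the current optimum is $1$ and every server follows its route with delay $\sqrt2$. The worst time for a new release is $R$, when the servers may all be at height $1$ and can only just get home by time $\sqrt2R$. But a server at the end of its route is standing on a request, and some route of the next optimal solution must pass through that point. So one server can take over this route without going home. We stagger the delays so that only one server at a time needs this shortcut.

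For $1\le j\le k$ let
\[\lambda_j=\sqrt2-11^{1-j}\kappa,\qquad v_j=\frac{\lambda_j}{2-\lambda_j},\]
and let $v_{k+1}=\infty$. Both sequences increase, starting from $\lambda_1=1.4$ and $v_1=7/3$.

\begin{Lemma}\label{delays}
If $t\le v_j$, then $2t-\lambda_j\le\lambda_jt$. If $j<k$ and $t\ge v_{j+1}$, then $\lambda_j+2\le\lambda_{j+1}t$.
\end{Lemma}
\begin{proof}
The first claim is the definition of $v_j$. For the second, let $f(\lambda)=\lambda^2/(2-\lambda)$. Then $f(\sqrt2)=2+\sqrt2$, and $f'(\lambda)=4/(2-\lambda)^2-1<11$ on $[0,\sqrt2]$. Hence
\[\lambda_{j+1}t\ge f(\lambda_{j+1})\ge2+\sqrt2-11(\sqrt2-\lambda_{j+1})=2+\lambda_j.\qedhere\]
\end{proof}

At each release the algorithm numbers the servers $1,\ldots,k$ and issues a plan. Let $T$ be the current optimum. In a \emph{standard plan}, server $j$ first makes a \emph{retreat}, which is a walk reaching $o$ by time $\lambda_jT$. It then follows $\gamma_j$ with delay $\lambda_jT$. An \emph{anchored plan}, described below, differs only for server $1$. In both kinds of plan, server $j$ finishes its work at time $(1+\lambda_j)T$ at a point $e_j$, and then goes home. With $\sigma=0.77$, every plan will have two properties.
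\begin{enumerate}
\item[(P1)] Each known unserved request is visited by some server before or as that server finishes its work.
\item[(P2)] From time $7T/3$ on, all servers have height at most $T$. Each $e_j$ is the location of a request or has height at most $\sigma T$.
\end{enumerate}

The first release gets a standard plan. For a later release, rescale so that the previous optimum is $1$. Let $t$ be the release time and $S\ge\max(t,1)$ the new optimum.

\medskip
\textbf{\underline{Early release:}} $t\le7/3$. All servers keep their numbers and retreat by going home. The new plan is standard.

\medskip
\textbf{\underline{Late release:}} $t>7/3$. Choose $i$ with $v_i<t\le v_{i+1}$, and let $e=e_i$.
\begin{enumerate}
\item Each server $j<i$ retreats by completing its old plan. Its new number is $j+1$.
\item Each server $j>i$ retreats by completing its old plan if that gets it home by time $1.4t$. Otherwise it drops its remaining work and goes home. It keeps its number.
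\item Server $i$ gets the number $1$. If $S\ge5/2$ or $|e|\le\sigma$, it goes home and the new plan is standard. Otherwise the new plan is anchored at $e$.
\end{enumerate}

In the anchored case, $e$ is the location of a request by (P2). Number the new routes so that $\gamma=\gamma_1$ visits $e$, at a time $\tau\ge|e|>\sigma$. The new server $1$ finishes its old work at $e$, or retraces its steps to $e$ if it has already left. It waits there, and then walks along $\gamma$, changing the parameter at unit rate:
\begin{itemize}
\item if $\tau\le0.74S$, from $\gamma(\tau)$ back to $\gamma(\sigma)$ and then forward to $\gamma(S)$;
\item if $\tau>0.74S$, from $\gamma(\tau)$ forward to $\gamma(S)$ and then back to $\gamma(\sigma)$.
\end{itemize}
This walk is timed to end at $(1+\lambda_1)S=2.4S$.

There is one exception to these rules. Suppose the plan is anchored and another release comes before time $5/2$, in the units of the late release that created the anchor. Then we keep those units, the numbering, and the retreats. If the optimum is still below $5/2$, we recompute the anchored plan with the same $e$. Otherwise server $1$ goes home and the new plan is standard.

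The next two lemmas are proved together by induction on the releases, so in each we may assume that all earlier plans are feasible and satisfy (P1) and (P2). A feasible standard plan clearly has both properties.

\begin{Lemma}\label{anchor}
In an anchored plan, server $1$ reaches $e$ before its walk is due to start, and (P1) and (P2) hold. In the units above, the height of server $1$ at each time $t'\in[5/2,\,7S/3]$ is at most $0.4t'$.
\end{Lemma}
\begin{proof}
We have $7/3<t\le S<5/2$. Server $1$ reaches $e$ by time $\max(1+\lambda_i,\,2t-1-\lambda_i)<2.6$, and its height is at most $1$ until the walk starts. The walk starts at time $1.4S+2\sigma-\tau$ in the first case and $0.4S+\sigma+\tau$ in the second. Both times exceed $3$. The walk stays on $\gamma$ and ends at $\gamma(S)$ or $\gamma(\sigma)$, which gives (P2).

Suppose a server $j>i$ dropped a request. Then $|e_j|>1.4t-(1+\lambda_j)$, and the request is within $1+\lambda_j-t$ of $e_j$. So its height exceeds
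\[2.4t-2(1+\lambda_j)>5.6-2R>\sigma.\]
Therefore no route can serve a dropped request before time $\sigma$. The same is true of a request released at time $t$ or later. Those assigned to $\gamma$ lie on $\gamma([\sigma,S])$ and are served by the walk, and those assigned to other routes are served by the other servers. Every remaining request is served as part of the old work. This gives (P1).

The height bound is clear before the walk starts. During the walk we use $|\gamma(x)|\le x$ and $|\gamma(x)|\le1+|x-\tau|$. Averaging these with weights $0.3$ and $0.7$ gives
\begin{equation}\label{avg}
|\gamma(x)|\le0.7(1+\tau)-0.4x\qquad\text{for }x\le\tau.
\end{equation}

Let $\tau\le0.74S$. Going back, the server is at $\gamma(x)$ at time $t'=1.4S+2\sigma-x$. By~\eqref{avg} it suffices that $0.7+0.518S\le0.56S+0.616$, which holds since $S\ge2$. Going forward, it is at $\gamma(x)$ at time $t'=1.4S+x$, and $x=t'-1.4S\le0.4t'$ when $t'\le7S/3$.

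Now let $\tau>0.74S$. For $x\ge\tau$, the server is at $\gamma(x)$ only at times $t'\ge0.4S+\sigma+x$. At these times
\[|\gamma(x)|-0.4t'\le0.692+0.6x-\tau-0.16S\le0.692-0.3S<0.\]
For $x<\tau$, it is at $\gamma(x)$ at time $t'=2.4S+\sigma-x$. By~\eqref{avg} it suffices that $0.7(1+S)\le0.96S+0.308$, which again holds since $S\ge2$.
\end{proof}

\begin{Lemma}\label{retreat}
Every retreat is on time. That is, a retreating server with new number $j$ is home by time $\lambda_jS$.
\end{Lemma}
\begin{proof}
Consider an early release. If the old plan is anchored, then Lemma~\ref{anchor} applies, since we are not in the exceptional case, and server $1$ is home by time $1.4t$. Every other server $j$ is home by time $\lambda_j$ if $t\le\lambda_j$. If $t>\lambda_j$, it is home by time $2t-\lambda_j\le\lambda_jt$, by~\eqref{tent} and Lemma~\ref{delays}.

Consider a late release. For $j<i$ we have $t\ge v_{j+1}$, so server $j$ is home by time $\max(t,\lambda_j+2)\le\lambda_{j+1}t$. For $j>i$ we have $j\ge2$ and $t\le v_j$, so server $j$ is home by time $1.4t$ or by time $2t-\lambda_j$. Both are at most $\lambda_jt$. If $S\ge5/2$, then server $i$ is home by time $t+1\le1.4S$. If $|e|\le\sigma$, it is home by time $\max(t,R+\sigma)\le1.4t$.

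In the exceptional case no server has begun its new route or walk, and the deadlines of the retreats can only increase. Server $1$ has height at most $1$, so if $S\ge5/2$ it is home by time $S+1\le1.4S$.
\end{proof}

\begin{theorem}\label{detthm}
The algorithm is $(R-\frac17\,11^{-k})$-competitive on every geodesic space.
\end{theorem}
\begin{proof}
The plan issued at the last release is carried out in full. By (P1) its cost is at most $(1+\lambda_k)OPT$. We have $1+\lambda_k=R-11\kappa\cdot11^{-k}$ and $11\kappa>1/7$.
\end{proof}

\section{Randomized Algorithm for Irregular Inputs}\label{hurry}
A release that misses the worst time leaves the servers with time to spare. Using that time is risky, since it moves the worst time for the next release. We will use it only occasionally, so that the adversary cannot know when we have. First we need a measure of how badly a release is timed.

\begin{definition}
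The first release begins \emph{epoch} $1$. A later release begins a new epoch if its time is more than twice the previous optimum. Let $t_i$ be the first release time in epoch $i$, and let $T_i\ge t_i$ be the optimum after its last release. Let $\Delta_1=\infty$, and for $i\ge2$ let
\[\Delta_i=\max\Bigl(R-\frac{t_i}{T_{i-1}},\ \frac{T_i}{T_{i-1}}-R\Bigr)\ge0.\]
Epoch $i$ is \emph{$\eta$-tight} if $\Delta_i\le\eta$.
\end{definition}
These notions depend only on the instance. We write $n$ for the number of epochs, so $OPT=T_n$. In the \emph{basic plan with delay $D$}, all servers go home and then follow the current optimal routes with delay $D$.

The algorithm \textsc{Hurry} declares each epoch \emph{hurried} independently with probability $1/10$. It sets $\ell_i=1.4$ if epoch $i$ is hurried, and $\ell_i=\sqrt2$ otherwise. At each release in epoch $i$, with current optimum $T$, it issues the basic plan with delay $\max(h_i,\ell_iT)$. Here $D_i=\max(h_i,\ell_iT_i)$ denotes the last delay of epoch $i$, and
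\[h_1=t_1,\qquad h_i=\min(2t_i-D_{i-1},\ D_{i-1}+2T_{i-1}).\]

Let us check that the servers get home in time. For $i\ge2$ we have $h_i\le t_i+T_{i-1}\le1.5T_i$, so $D_i\le1.5T_i<t_{i+1}$ for every $i$. By~\eqref{tent}, after the first release of epoch $i$ everyone is home by time $\max(t_i,h_i)$. Now take a further release in the epoch, at a time $t\le2T$, where $T$ and $D$ are the previous optimum and delay. If $t\le D$, the servers are home by time $D$. Otherwise they are home by time $2t-D\le2t-1.4T\le1.3t$. The new delay is at least this large in both cases.

\begin{Lemma}\label{hurrylem}
\textsc{Hurry} is $R$-competitive. Moreover, let $0<\eta\le1/20$ and $N\ge1$. If one of the last $N$ epochs is not $\eta$-tight (in particular, if $n\le N$), then its expected cost is at most $(R-50^{-N}\eta/7)\,OPT$.
\end{Lemma}
\begin{proof}
Let $z_i=D_i/T_i-\sqrt2$, so that the cost is at most $(R+z_n)OPT$. Let
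\[y_i=\max(h_i/T_i-\sqrt2,\,-\kappa),\qquad g_i=\E[y_i^-],\qquad\bar\Delta_i=\min(\Delta_i,1/20).\]
Then $z_i=y_i$ if epoch $i$ is hurried, and $z_i=y_i^+$ if not. The coin of epoch $i$ is independent of $y_i$. The lemma follows by chaining three inequalities:
\begin{equation}\label{three}
\E[z_i]\le-g_i/50,\qquad g_i\ge\bar\Delta_i/7,\qquad g_i\ge g_{i-1}/50\quad(i\ge2).
\end{equation}
For $i=1$ we have $y_1=-\kappa$, and the first two hold.

Let $i\ge2$. Write $t_i/T_{i-1}=R+a$ and $Q=T_i/T_{i-1}=R+b$, so that $a\le b$ and $Q>2$. Write $z=z_{i-1}\ge-\kappa$. Since $2R-\sqrt2=2+\sqrt2=\sqrt2R$, the definition of $h_i$ gives
\[y_i=\max(w/Q,\,-\kappa),\qquad\text{where }w=\min(2a-z,\,z)-\sqrt2\,b.\]
We bound the minimum by weighted averages, giving its first term weight $1/2$, then $1/\sqrt2$, then $1$. This yields
\begin{align}
w&\le-(\sqrt2-1)b\le-(\sqrt2-1)a,\label{w1}\\
w&\le-(\sqrt2-1)z\le(\sqrt2-1)\kappa,\label{w2}\\
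w&\le(2-\sqrt2)a\qquad\text{if }z\ge0.\label{w3}
\end{align}

Let $m=\min(a^-,\kappa)/Q$. By~\eqref{w1} and~\eqref{w2}, we always have $y_i^+\le(\sqrt2-1)m$. If $z\ge0$, which has probability at least $0.9$, then~\eqref{w1} and~\eqref{w3} give $y_i\le-(2-\sqrt2)m$. Thus $\E[y_i^+]\le0.0415m$ and $g_i\ge0.527m$, so $\E[y_i^+]\le0.08g_i$. It follows that $\E[z_i]=\E[y_i^+]-g_i/10\le-g_i/50$.

If $z\ge0$, then~\eqref{w1} and~\eqref{w3} also give $w\le-(\sqrt2-1)\Delta_i$. As $Q\le R+\Delta_i$, we get
\[y_i^-\ge\min\Bigl(\kappa,\ \frac{(\sqrt2-1)\Delta_i}{R+\Delta_i}\Bigr)\ge\frac{\bar\Delta_i}{6}.\]
Hence $g_i\ge0.9\bar\Delta_i/6\ge\bar\Delta_i/7$.

For the last inequality, if $\Delta_i\ge1/20$ then $g_i\ge1/140\ge\kappa/50\ge g_{i-1}/50$. Otherwise $2<Q<5/2$. When epoch $i-1$ is hurried we have $w\le y_{i-1}+\sqrt2\Delta_i$, and so $y_i^-\ge\frac25y_{i-1}^--\Delta_i$. Therefore
\[g_i\ge\frac{g_{i-1}}{25}-\frac{\Delta_i}{10}\ge\frac{g_{i-1}}{25}-\frac{7g_i}{10},\]
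which completes the proof of~\eqref{three}.
\end{proof}

\begin{remark}
No rule for choosing delays $D_i\ge h_i$ makes this analysis gain a constant on all inputs. If $\Delta_i=0$, then $w=-|z_{i-1}|$, and so $\E[z_i^-]\le(2\E[z_{i-1}^-]+\E[z_{i-1}])/R$. Since $2/R<1$, keeping $\E[z_i]$ below a negative constant through a long run of such epochs would make $\E[z_i^-]$ negative. For these runs we must treat the servers individually.
\end{remark}

\section{Randomized Algorithm for Regular Inputs}\label{rotate}
The shortcut of Section~\ref{det} helps one server per epoch, and the time it saves decays geometrically. To gain a constant, we need to help all $k$ servers within a constant number of epochs. If the requests are clustered, one server can do the work of three while two others rest. If they are spread out, then many routes of the next optimal solution pass through them, so there are many shortcuts. The aim of this section is the following lemma.

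\begin{Lemma}\label{rotatelem}
There are constants $\eta\in(0,1/20]$, $N\ge1$ and $\zeta>0$ such that for every $k\ge3000$ there is a randomized algorithm \textsc{Rotate} with the following properties. Its cost is always at most $3\,OPT$. If the last $N$ epochs are $\eta$-tight, its expected cost is at most $(R-\zeta)\,OPT$.
\end{Lemma}

We take $\eta$ sufficiently small, and ``tight'' means $\eta$-tight. The constants in $O(\eta)$ are absolute. In particular they do not depend on $k$ or $N$. Let
\[\mu=\lfloor k/3000\rfloor,\qquad L=\lceil\log_2(1/\eta)\rceil,\qquad N=1+2(1+L+6000).\]

\textsc{Rotate} picks a residue modulo $N$ uniformly at random. Each epoch whose index has this residue \emph{opens} a \emph{block} of $N$ consecutive epochs. To \emph{fall back} at a release at time $t$ is to issue the basic plan with delay $\max(\sqrt2T,\,t+H)$, where $T$ is the current optimum and $H$ is the largest height of a server. Since $H\le t\le T$, this delay is at most $2T$. The algorithm falls back at all releases before the first block, and at all releases of an opening epoch. Once an epoch of a block is seen not to be tight, it falls back at that release and for the rest of the block.

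In any other epoch $i$, the servers ignore the new requests until time $(R+\eta)T_{i-1}$. If the epoch is tight, all of its requests are known by then. At that time the servers receive new orders, which they begin after finishing their earlier work. We call such an epoch \emph{managed} if it stays tight to its end.

In a managed epoch $i$, the \emph{job} of an optimal route is the set of requests of epoch $i$ assigned to it. There are $k$ jobs, some possibly empty. The \emph{tip} of a nonempty job is its first request along the route, and we use the same word for the location of this request. Tightness gives
\begin{equation}\label{short}
T_i-t_i\le2\eta T_{i-1}\le\eta T_i.
\end{equation}
So a server at the tip can serve the whole job and return to the tip in time $2\eta T_i$. This is how jobs are done. Every job is given to a server, and a server goes home after its last job.

\begin{definition}
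A server \emph{has slack $s$} in epoch $i$ if, under the final orders of that epoch, it finishes all its work by time $(R-s)T_i$ and is home by time $(R+1-s)T_i$. It is \emph{fresh} if it has slack $2/5$.
\end{definition}
A server with slack $s$ also has every smaller slack. Tips have height at most $T_i$, so for a server that finishes at a tip, the first condition implies the second.

\begin{Lemma}\label{moves}
Let epoch $i$ be managed, and scale so that $T_i=1$. Consider a server with slack $s\in[-1/1000,\,1]$ in epoch $i-1$.
\begin{enumerate}
\item[(a)] By going through the origin, it can do a job with tip $x$ and have slack $s/R+1-|x|-O(\eta)$. It can instead do up to three jobs with tips in a ball of radius $\delta$, and have slack $s/R-4\delta-O(\eta)$.
\item[(b)] If it gets no nonempty job, it has slack $1$.
\item[(c)] Suppose epoch $i-1$ was managed, and the server did a single job there, with tip $x$. If it goes directly to the job of the new route to which $x$ is assigned, then it is fresh.
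\end{enumerate}
\end{Lemma}
\begin{proof}
We have $T_{i-1}=1/R\pm O(\eta)$. The server can be at the origin with its new orders by time $(R+1-s+\eta)T_{i-1}\le\sqrt2-s/R+O(\eta)$. Part (a) follows, since two further tips in the ball add at most $4\delta+O(\eta)$.

The server has finished its earlier work and received its orders by time $1.001+O(\eta)$. Together with the previous bound, this gives (b).

In (c) we may assume by (b) that the new job is nonempty. The server sets out from a point on a shortest path from $x$ to $o$, so it is within $T_{i-1}$ of $x$. The new route visits both $x$ and its own tip during $[t_{i-1},1]$. By~\eqref{short}, the server is therefore within $T_{i-1}+1-t_{i-1}\le1+\eta$ of the new tip. It finishes by time $2.001+O(\eta)\le R-2/5$.
\end{proof}

We call the move in (c) a \emph{shortcut}. Unless we say otherwise, the remaining jobs of an epoch are given out arbitrarily, one to each remaining server, and are done by going through the origin.

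After its opening epoch, a block is divided into \emph{steps} of two epochs each. A step is given a radius $\delta$, a set $A$ of $m$ servers with $1\le m\le\mu$, and a set $G$ of at most $m$ servers that it tries to help. The first step is the \emph{seed}. It has $\delta=\eta$, an arbitrary set $A$ of $\mu$ servers, and $G=\emptyset$. Every later step is \emph{ordinary}. It has $\delta=1/50$, and $A$ consists of the servers that were fresh in the preceding epoch, or $\mu$ of them if there are more. We choose the sets $G$ later.

Let a step consist of epochs $i$ and $i+1$. Choose a maximal set $Z$ of tips of epoch $i$ whose pairwise distances exceed $\delta T_i$.

\medskip
\textbf{\underline{Case 1:}} $|Z|<k/10$. Put each nonempty job in the cluster of a point of $Z$ within $\delta T_i$ of its tip, and put the empty jobs in any cluster. The clusters contain at least $(k-2|Z|)/3\ge m$ disjoint triples of jobs. In epoch $i$, each server of $A$ does one triple. This lets $2m$ servers outside $A$ rest, and we choose these to include $G\setminus A$. There are no special orders in epoch $i+1$.

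\medskip
\textbf{\underline{Case 2:}} $|Z|\ge k/10$. In epoch $i$, give the servers of $G$ the jobs of a uniformly random subset of $Z$ of size $|G|$. Call an optimal route of epoch $i+1$ \emph{touched} if a tip in $Z$ is assigned to it, and \emph{crowded} if at least two are. A server of $G$ is \emph{unlucky} if its tip is assigned to a crowded route. The step \emph{fails} if there are more unlucky servers than crowded routes.

If the step does not fail, then in epoch $i+1$ the unlucky servers do the jobs of distinct crowded routes, going through the origin. The other servers of $G$ take their shortcuts, which lead to distinct routes that are not crowded. Whether or not the step fails, consider each touched route that has not been given out and has no tip of a server of $G$ assigned to it. Give its job, by a shortcut, to one server whose tip is assigned to it.

\begin{Lemma}\label{decay}
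There is an absolute constant $C$ such that every server has slack $-2C\eta$ in every managed epoch and every tight opening epoch. If a server has slack $1/125$ in one epoch and the next $j$ epochs are managed, then it has slack $R^{-j}/125-2C\eta$ in the last of them.
\end{Lemma}
\begin{proof}
Suppose a server has slack $s\in[-1/1000,\,1/125]$ and the next epoch is managed. We claim it then has slack $s/R-C\eta$, for a suitable $C$. This is immediate from Lemma~\ref{moves}, except when it does a triple in an ordinary step. In that case it was fresh, so it has slack
\begin{equation}\label{triple}
\frac{2}{5R}-\frac4{50}-O(\eta)\ge\frac1{12}.
\end{equation}

Now let epoch $i$ be a tight opening epoch. If epoch $i-1$ was managed and all servers had slack $s\in[-1/1000,\,0]$, then at time $t_i$ all heights are at most $(1-s+\eta)T_{i-1}$. If epoch $i-1$ ended by falling back, the same bound holds with $s=0$ by~\eqref{tent}. No server leaves home before time $\sqrt2t_i>T_i$, so the bound still holds at the last release of the epoch. The final delay is therefore at most $(\sqrt2-s/R+O(\eta))T_i$, and again every server has slack $s/R-C\eta$.

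Take $\eta$ small enough that $2C\eta\le1/1000$. Both claims now follow by induction, because $2/R+1<2$.
\end{proof}

\begin{Lemma}\label{step}
Consider a step whose epochs are both managed. If it is the seed, it ends with at least $\eta\mu$ fresh servers. If it is ordinary, it ends with at least $\min(2m,\mu)$ fresh servers, and with probability at least $1/2$ every server of $G$ ends with slack $1/125$. The probability bound holds conditionally on all earlier random choices.
\end{Lemma}
\begin{proof}
In Case 1, the $2m$ resting servers have slack $1$ in epoch $i$. So they have slack $1/R-O(\eta)\ge2/5$ in epoch $i+1$. In an ordinary step the servers of $G\cap A$ have slack $1/12$ in epoch $i$ by~\eqref{triple}, and hence slack $1/125$ in epoch $i+1$.

In Case 2, the routes of epoch $i+1$ serve the tips in $Z$ during $[t_i,T_{i+1}]$. This interval has length at most $(\sqrt2+2\eta)T_i\le1.5T_i$. So each route is assigned at most $1+1.5/\delta$ of these tips. In the seed this is at most $2/\eta$, so at least $\eta k/20\ge\eta\mu$ routes are touched, and each gives a fresh server. In an ordinary step it is $76$, so at least $k/760\ge3\mu$ routes are touched. At most $2\mu$ of them are excluded on account of $G$, which leaves at least $\mu$ shortcuts.

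It remains to consider $G$. The shortcuts make their servers fresh. A crowded route serves a tip in $Z$ at a time at least $t_i+\delta T_i$, and that tip has height at most $T_i$. By~\eqref{short}, the tip of its new job, if there is one, has height at most
\[T_i+(T_{i+1}-t_i-\delta T_i)+\eta T_{i+1}\le(1-\delta/R+O(\eta))\,T_{i+1}.\]
By Lemmas~\ref{moves} and~\ref{decay}, any server doing this job has slack $1/(50R)-O(\eta)\ge1/125$. So we only need to bound the probability of failure.

Let $q$ be the number of tips in $Z$ assigned to crowded routes. If $q=0$, no server is unlucky. Otherwise there are at least $q/76$ crowded routes. The instance is fixed in advance, so these routes do not depend on the random subset of $Z$. The expected number of unlucky servers is thus $q|G|/|Z|\le q/300$. By Markov's inequality, the step fails with probability at most $76/300<1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{rotatelem}]
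After the seed, run $L$ ordinary steps with $G=\emptyset$. By Lemma~\ref{step} we then have at least $\mu$ fresh servers, and we continue to have that many after each later step. Since $\mu\ge k/6000$, the servers can be split into $6000$ groups of size at most $\mu$, some possibly empty. Use these groups as the sets $G$ in the last $6000$ steps of the block.

If the algorithm falls back at the last release, its cost is at most $3\,OPT$. Otherwise the last epoch is managed. Every request is then covered by the basic plan of the latest opening epoch or by a later job, and none of this work is abandoned. By Lemma~\ref{decay}, the cost is at most $(R+2C\eta)OPT\le3\,OPT$.

Now suppose the last $N$ epochs are tight. They include the opening epoch of the last block, so the cost is always at most $(R+2C\eta)OPT$. With probability $1/N$, epoch $n$ is the $N$th epoch of its block. Given this, with probability at least $2^{-6000}$ every group ends its step with slack $1/125$. In that event every server has slack $R^{-12000}/125-2C\eta$ in epoch $n$. So the expected cost is at most
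\[\Bigl(R+2C\eta-\frac{2^{-6000}R^{-12000}}{125\,N}\Bigr)OPT.\]
Since $N=O(\log(1/\eta))$, the coefficient is less than $R$ once $\eta$ is a small enough constant.
\end{proof}

We can now combine the two algorithms.

\begin{theorem}\label{randthm}
There is an $\eps>0$ such that, for every $k$ and every geodesic space, some randomized algorithm is $(R-\eps)$-competitive against an oblivious adversary.
\end{theorem}
\begin{proof}
For $k<3000$ use Theorem~\ref{detthm}. Otherwise take $\eta,N,\zeta$ from Lemma~\ref{rotatelem}, and let $\beta=50^{-N}\eta/7$. At time $0$, choose \textsc{Rotate} with probability $\beta/2$ and \textsc{Hurry} otherwise. If the last $N$ epochs are tight, the expected ratio is at most $R-\beta\zeta/2$. If not, then by Lemma~\ref{hurrylem} it is at most
\[(1-\beta/2)(R-\beta)+3\beta/2\le R-\beta/2.\]
None of these constants depends on $k$ or on the space.
\end{proof}

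\section{A First Lower Bound Construction}\label{first}
Fix $k\ge2$. A \emph{broom} consists of a path of length $1-\frac1{2(k-1)}$ starting at $o$, with $k$ edges of length $\frac1{2(k-1)}$ attached to its far end. Its leaves have height $1$ and pairwise distance $1/(k-1)$. A \emph{spoke} is a path of length $3$ starting at $o$. Our tree $M_k$ consists of countably many brooms and spokes, which meet only at $o$. A broom or spoke is \emph{vacant} if no server is on it, apart from servers at $o$.

We use two kinds of instance. The \emph{short} instance releases a request at each leaf of one broom at time $1$, and its optimum is $1$. Its \emph{extension at time $t\in[2,3]$} adds $k-1$ requests at time $t$, at height $t$ on distinct spokes. The optimum of the extension is $t$, since one server can visit all the leaves by time $2$ while the others go down the spokes.

\begin{Lemma}\label{guard}
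Suppose that at time $t$ the $k-1$ spokes are vacant and two servers have height at least $H$, where $0\le H\le t$. Then the cost on the extension at time $t$ is at least $2t+H$.
\end{Lemma}
\begin{proof}
If one of those two servers serves a new request, it must pass through $o$, and it arrives no earlier than $t+H+t$. Otherwise one of the other $k-2$ servers serves two new requests, which takes until time $4t$.
\end{proof}

\begin{Lemma}\label{randlow}
No randomized algorithm on $M_k$ has competitive ratio below $7/3$.
\end{Lemma}
\begin{proof}
Choose the broom uniformly from $m$ brooms, and the set of spokes uniformly from $m$ spokes. Present the short instance with probability $1/3$, and its extension at time $2$ with probability $2/3$. By averaging, it suffices to bound the expected ratio of a deterministic algorithm. With probability $1-O(k^2/m)$, the broom is vacant at time $1$ and the spokes are vacant at time $2$. Fix such a choice, and let $s\ge2$ be the cost on the short instance.

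If $s<3$, then at least two servers serve leaves during $[2,s]$, so both have height at least $3-s$ at time $2$. By Lemma~\ref{guard}, the cost on the extension is at least $7-s$. If $s\ge3$, the same bound follows by taking $H=0$. The expected ratio for this choice is at least
\[\frac13\,s+\frac23\cdot\frac{7-s}{2}=\frac73.\]
Letting $m\to\infty$ finishes the proof.
\end{proof}

\section{Deterministic Lower Bound}\label{lower}
Against a deterministic algorithm we can watch the servers before choosing the time of the extension. This forces them to visit the broom one at a time. Each change of server uses up a constant fraction of the time that remains, by the same calculation as in~\cite[Section 5]{brunner19}.

\begin{Lemma}\label{detlow}
If a deterministic algorithm on $M_k$ is $\rho$-competitive, then $\rho\ge(\sqrt{33}-1)/2$ and $\rho\ge R-\frac14\,2^{-k/2}$.
\end{Lemma}
\begin{proof}
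It suffices to treat $\rho=2+c$ with $0<c<\sqrt2-1$. Present the short instance on a broom that is vacant at time $1$. Its requests are served at times $2\le s_1\le\cdots\le s_k\le2+c$. At each time $t\in[2,2+c]$, at most one server has height greater than $ct$. Otherwise the extension at time $t$ on vacant spokes would cost more than $(2+c)t$, by Lemma~\ref{guard}.

Let $x_j=1/c-s_j$. This sequence is nonincreasing, and it is positive because $c(2+c)<1$. If the $j$th and $(j+1)$st requests are served by the same server, then $s_{j+1}-s_j\ge1/(k-1)$. This happens for at most $c(k-1)$ indices $j$. So the server changes at $m\ge(1-c)(k-1)>(k-1)/2$ indices.

At such an index, both servers have height at least $1-(s_{j+1}-s_j)/2$ at time $(s_j+s_{j+1})/2$. Hence $2-(s_{j+1}-s_j)\le c(s_j+s_{j+1})$, which rearranges to $x_{j+1}\le\frac{1-c}{1+c}\,x_j$. Therefore
\begin{equation}\label{relay}
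\frac1c-2-c\le x_k\le\Bigl(\frac{1-c}{1+c}\Bigr)^m\Bigl(\frac1c-2\Bigr).
\end{equation}
Using only $m\ge1$, this gives $c^2+5c\ge2$, which is the first claim. In particular $c>1/3$, so the right side of~\eqref{relay} is at most $2^{-m}$. The left side vanishes at $c=\sqrt2-1$ and has derivative less than $-6$ on $(0,\sqrt2-1]$. So $6(R-\rho)\le2^{-(k-1)/2}$, which implies the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The algorithms are given by Theorems~\ref{detthm} and~\ref{randthm}. The lower bounds hold on the tree $M_k$ by Lemmas~\ref{randlow} and~\ref{detlow}.
\end{proof}

Our bounds leave the base of the exponential between $\sqrt2$ and $11$, and for $k\ge2$ they leave the randomized ratio almost anywhere between $7/3$ and $1+\sqrt2$. Two servers seem the most likely place to find exact values. Are the optimal ratios for $k=2$ equal to $(\sqrt{33}-1)/2$ without randomization and $7/3$ with it?

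\section{Acknowledgements}
The use of spokes to hold servers near the origin comes from~\cite{hammar06}. The recurrence for a change of server comes from~\cite{brunner19}, where $(\sqrt{33}-1)/2$ also appears as a bound for freeze-tag. Going home and then copying an optimal solution is the approach of~\cite{lipmann03,bonifaci09,brunner19}. The observation that later optimal solutions must visit the point where an online server finished is familiar from single-server analyses, such as that of the \textsc{Lazy} algorithm in~\cite{baligacs22}.

\end{document}
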